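# The Demand Version of a Totally Unimodular Packing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study packing problems whose constraint matrix is an arbitrary totally unimodular $0,1$ matrix and whose columns carry integer demands. Each column is assumed to fit on its own, but no no-bottleneck condition is imposed. We determine, up to a polynomial, the worst integrality gap of the natural linear program for every such matrix. It lies between $\ell/2$ and $(\ell+1)^c$, where $\ell$ is the order of the largest staircase (triangular all-ones) submatrix and $c$ is an absolute constant. We also give a stronger linear program of polynomial size, which yields a randomised $O(\log n)$-approximation algorithm for every such matrix with $n$ columns. Any constant factor is NP-hard to achieve, even for network matrices. If total unimodularity is weakened to a unit-demand integrality gap of at most 3, then a factor of $n^{1-\epsilon}$ is NP-hard.

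## 1 Introduction

A $0,1$ matrix $A$ defines a *base* packing problem, in which we choose a most profitable set of columns subject to a capacity on each row. In its *demand version*, column $j$ uses $d_j$ units of each of its rows. Shepherd and Vetta [18] set out to understand how the structure of a base problem governs its demand version. The central case is that of a totally unimodular matrix, where linear programming solves the base problem exactly for all integer capacities.

This case is well understood under the *no-bottleneck condition*, which requires the largest demand to be at most the smallest capacity. The grouping and scaling method of Kolliopoulos and Stein [13] then converts an integrality gap of $\Phi$ for the base problem into a gap of $O(\Phi)$ for the demand version; see Chekuri, Mydlarz and Shepherd [6]. Without the condition, grouping by demand loses a factor logarithmic in the ratio of the largest demand to the smallest. That loss can be linear in the number $n$ of columns. Indeed, the natural relaxation has gap $\Omega(n)$ already for intervals on a path [4].

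Progress without the condition has therefore come one family of matrices at a time. Shepherd and Vetta [18] treated incidence matrices of graphs, which give the demand matching problem, and bounded the bipartite gap by $2.764$. Singh and Wu [19] placed the gap for simple bipartite graphs between $2.699$ and $2.709$, and Parekh [14] showed that it is 3 for general graphs. Using a stronger relaxation, Goemans and Pan [10] recently obtained factors of $2+\epsilon$ for bipartite graphs and $\frac32+\sqrt2+\epsilon$ in general. Matrices with $k$ ones per column have gap $O(k)$ [1, 14]. For intervals on a path there is a constant factor algorithm [3] and an approximation scheme [11]. For paths in a tree, Chekuri, Ene and Korula [5] gave a factor of $O(\log^2 n)$.

These results raise two questions about totally unimodular matrices as a class. Which of them, like those of bipartite matching, keep a bounded gap under arbitrary demands? And does total unimodularity alone guarantee a good approximation algorithm? We know of no earlier characterisation for the first question, and no earlier polylogarithmic guarantee for the second. We supply both.

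### 1.1 The Demand Packing Problem

The $n$ columns of $A$ are called *items*, and we identify each row with the set of items in which it has a one. Item $j$ has a positive integer demand $d_j$ and a profit $p_j\ge0$. Row $r$ has an integer capacity $b_r$. A set $S$ of items is *feasible* if $d(S\cap r)\le b_r$ for every row $r$. The *demand packing problem* asks for a feasible set of maximum profit.

We assume throughout that $d_j\le b_r$ whenever $j\in r$, since otherwise $j$ can be deleted. Items lying in no row can be taken for free, so we assume that there are none. The *natural relaxation* is

$$\max\Big\{\sum_j p_jx_j \;:\; \sum_{j\in r}d_jx_j\le b_r\ \ \forall r,\quad 0\le x_j\le 1\ \ \forall j\Big\}.\tag{1}$$

Let $\mathrm{gap}(A)$ be the supremum of its integrality gap over all such $d$, $b$ and $p$.

A *staircase* of order $\ell$ consists of items $j_1,\dots,j_\ell$ and rows $r_1,\dots,r_\ell$ with $j_a\in r_b$ if and only if $a\le b$. Let $\ell(A)$ be the largest order of a staircase in $A$.

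Three totally unimodular families are useful examples.

(i) *Bipartite demand matching.* Items are the edges of a bipartite graph and rows are its nodes. Here $\ell(A)\le2$.

(ii) *Network matrices.* Rows are the arcs of a directed tree and items are directed paths in it.

(iii) *Transposed network matrices.* Items are the arcs of a directed tree and rows are directed paths in it.

### 1.2 An Overview of the Paper

Section 2 shows what cannot be expected. A bounded gap for the base problem is compatible with $n^{1-\epsilon}$ hardness, and even network matrices admit no constant factor unless $P=NP$. Section 3 extracts the structure we need from Seymour's decomposition theorem.

The two main results hold for every totally unimodular $0,1$ matrix. In Section 4 we prove that

$$\ell(A)/2\;\le\;\mathrm{gap}(A)\;\le\;(\ell(A)+1)^c$$

for an absolute constant $c$ (Theorem 6). So a class of such matrices has bounded gap exactly when it excludes some staircase. In Section 5 we strengthen (1) and obtain a randomised $O(\log n)$-approximation algorithm, whatever the value of $\ell(A)$ (Theorem 8). The constants in both results are very large, and we have not tried to optimise them.

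## 2 Hardness Results

We first show that a small gap for the base problem is not enough.

**Theorem 1.** *There is a class of $0,1$ matrices whose base problems have integrality gap at most 3 for all profits and integer capacities, and for which demand packing is NP-hard to approximate within $n^{1-\epsilon}$, for every $\epsilon>0$.*

*Proof.* Take a graph on $\{1,\dots,n\}$ and put $d_j=2^j$. For each edge $ij$ with $j<i$, create the row $\{1,\dots,j\}\cup\{i\}$ with capacity $2^i+2^j-1$. This row is violated exactly when both $i$ and $j$ are chosen. So the feasible sets are the stable sets, and the hardness follows from [21].

Now let $x$ be a fractional solution for unit demands and any integer capacities. Ignore the items with $x_j=0$. Let $\{1,\dots,j^*\}$ be the longest prefix defining a row of capacity one, with $j^*=0$ if there is none. The $x$-values in this prefix sum to at most one, so a single item earns its whole fractional profit.

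On the other items, round $x/2$ without losing profit so that no prefix sum exceeds its ceiling. This is possible because interval matrices are totally unimodular. A row of capacity one then holds at most one item, and a row of capacity $b\ge2$ holds at most $\lceil b/2\rceil+1\le b$ items. Hence the gap is at most $1+2$. □

**Theorem 2.** *For network matrices, demand packing is NP-hard to approximate within any constant factor.*

The proof needs two lemmas. The first is a form of Feige's coverage construction [9]. The second follows the recursion of Halperin and Krauthgamer [12] for group Steiner trees.

**Lemma 1.** *For each $0<\gamma\le\frac12$ there is an integer $m$ for which the following cases are NP-hard to distinguish. The input is a finite probability space $\Omega$ with $mk$ events $C_a$, each of probability $1/k$.*

*YES: some $k$ of the events cover $\Omega$.*

*NO: for every $\beta$, the union of any $\beta k$ of the events has probability at most $(1-\gamma)\beta+2\gamma^2$.*

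*Proof.* We reduce from label cover. An instance is a simple biregular bipartite graph $(U,V,E)$ with maps $\pi_{uv}:\Sigma\to\Sigma$. A labelling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. By the PCP theorem and [15], for each $s>0$ there is a $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $s$ of the edges can be satisfied. Choose an integer $P\ge1+4/\gamma^2$, and put $s=\gamma^2/(8P^4)$, $m=|\Sigma|$ and $k=|U|$.

A point of $\Omega$ consists of a uniform $v\in V$, independent uniform neighbours $u_1,\dots,u_P$ of $v$, and a uniform map $z:\Sigma\to\{1,\dots,P\}$. The event $C_{(u,\alpha)}$ occurs if some $i$ has $u_i=u$ and $z(\pi_{uv}(\alpha))=i$. Its probability is $1/k$. The events given by a satisfying labelling cover $\Omega$.

In the other case, $\beta k$ events define lists $L_u\subseteq\Sigma$. The variable $N=\sum_i|L_{u_i}|$ has mean $P\beta$. Say there is a *clash* if $N<2P$ and two of the sets $\pi_{u_iv}(L_{u_i})$ intersect. Label each $u$ at random from its list, and label each $v$ by projecting a random list entry of a random neighbour. In expectation this satisfies at least a fraction $\Pr(\text{clash})/(4P^4)$ of the edges. So a clash has probability at most $\gamma^2/2$.

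Fix $v,u_1,\dots,u_P$ with no clash, and put $\zeta=N/P$. If $\zeta<2$, the conditional probability of the union is at most

$$1-(1-1/P)^N\le 1-e^{-\zeta}+\frac2{P-1}\le(1-\gamma)\zeta+\gamma^2+\frac{\gamma^2}2 .$$

The last step holds because $1-e^{-\zeta}-(1-\gamma)\zeta$ has maximum $\gamma+(1-\gamma)\ln(1-\gamma)\le\gamma^2$. If $\zeta\ge2$, the final bound exceeds one. Taking expectations proves the lemma. □

Fix a large even integer $g$, and put $\gamma=g^{-2}$, $D=g^3$ and $\delta=4/g$. Regard the indices of the events as letters. A word $a_1\dots a_D$ *covers* $\xi\in\Omega^D$ if $\xi_h\in C_{a_h}$ for all $h$. A word $w$ of length $h\ge1$ has *cost* $c_w=1/(Dk^h)$, and the empty word has cost zero.

**Lemma 2.** *In the NO case, a prefix-closed set $Z$ of words of length at most $D$ covers a random $\xi\in\Omega^D$ with probability at most $\delta(1+c(Z))$.*

*Proof.* For $|w|=h$, let $\varphi(w)$ be the probability that $(\xi_{h+1},\dots,\xi_D)$ is covered by the last $D-h$ letters of some word of length $D$ in $Z$ that extends $w$. Put

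$$\varphi_h=k^{-h}\sum_{|w|=h}\varphi(w),\qquad y_h=k^{-h}\,|\{w\in Z:|w|=h\}|.$$

Clearly $\varphi_h\le y_h$. Conditioning on $\xi_{h+2},\dots,\xi_D$ and applying Lemma 1 at each $w\in Z$ of length $h$ gives $\varphi_h\le(1-\gamma)\varphi_{h+1}+2\gamma^2y_h$.

Let $Y=\sum_{h=0}^Dy_h\le D(1+c(Z))$. Some $h>D/2$ has $y_h\le2Y/D$. Therefore

$$\varphi_0\le(1-\gamma)^hy_h+2\gamma^2Y\le(2e^{-g/2}+2/g)\,Y/D\le\delta(1+c(Z)).\qquad\square$$

*Proof of Theorem 2.* Let $L=\frac1D\sum_{h=1}^Dm^h$ be the total cost of all words of length at most $D$. Put $t^*=\lceil L\rceil$, $B=t^*m^D$ and $M=\lceil B/\delta\rceil$. These numbers depend only on $g$.

We build instances $I_0,\dots,I_{t^*}$. Each has a *trunk*, which is an arborescence with a probability measure $\mu$ on its leaves. It also has *entry arcs*, which point from new nodes into the trunk. An item is a directed path made of an entry arc followed by trunk arcs. For now, call a set of items feasible if no two share an entry arc and none contains the last arc of another. The instance $I_0$ is a single node with no items.

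Let $\Lambda$ be the leaf set of $I_{t-1}$. We grow $I_t$ from a root in $D$ stages. A stage first attaches to every current leaf one arc for each letter. It then adds $M$ layers, each of which roots a copy of $I_{t-1}$ at every current leaf.

The copies in stage $h$ are thus rooted at nodes $(w,\nu)$, where $|w|=h$, $\nu\in\Lambda^i$ and $(h-1)M\le i<hM$. The stage ends at the nodes $(w,\nu)$ with $i=hM$. We also write $\mu$ for the product measure on $\Lambda^i$. The profits in the copy at $(w,\nu)$ are multiplied by $c_w\mu(\nu)/(LM)$. These multipliers sum to one.

For each $\xi\in\Omega^D$ and $\lambda\in\Lambda^{DM}$, add an entry arc into the root. For each word $w$ covering $\xi$, add a *new item* of profit $\Pr(\xi)\mu(\lambda)$. It starts with this entry arc, descends to $(w,\lambda)$, and ends with a fresh arc to a fresh leaf of measure $\Pr(\xi)\mu(\lambda)/m^D$. The total measure below $(w,\lambda)$ is $(mk)^{-D}\mu(\lambda)$, so we obtain a probability measure on the leaves of $I_t$.

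We claim that, for any set $X$ of leaves of $I_t$:

($*$) the items whose last arcs have only leaves of $X$ below them have total profit at most $t\,m^D\mu(X)$.

The new items contribute $m^D\mu(X)$. In stage $h$, the multiplier of a copy is $m^h/(DLM)$ times the measure below its root. By induction, one layer of stage $h$ contributes at most $(t-1)m^D\mu(X)\cdot m^h/(DLM)$. Summing over the layers proves ($*$).

Let $\mathrm{OPT}_t$ be the optimum of $I_t$. In the YES case, choose one new item for each new entry arc, using only the $k$ covering letters. These items earn 1. The words over those letters have total cost 1, so the untouched copies have multipliers summing to at least $1-1/L$. Hence $\mathrm{OPT}_t\ge1+(1-1/L)\mathrm{OPT}_{t-1}$, and $\mathrm{OPT}_{t^*}\ge L/2$.

In the NO case, take a feasible set in $I_t$. Call a node *reached* if it lies on a chosen new item. Let $q_{w,i}$ be the measure of those $\nu\in\Lambda^i$ for which $(w,\nu)$ is reached. This is non-increasing in $i$. Put $Q=\frac1L\sum_wc_w\,q_{w,|w|M}\in[0,1]$. The profit has three sources.

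(i) *New items.* For each $\lambda$, apply Lemma 2 to the prefixes of the words chosen with $\lambda$. Averaging over $\lambda$ bounds this profit by $\delta(1+LQ)$.

(ii) *Copies with an unreached root.* Their multipliers sum to at most $1-Q$, so they earn at most $(1-Q)\mathrm{OPT}_{t-1}$.

(iii) *Copies with a reached root.* A chosen item of such a copy has only unreached leaves of the copy below its last arc. By ($*$), the copies with given $w$ and $i$ earn at most $Bc_w(q_{w,i}-q_{w,i+1})/(LM)$. The sum over $i$ telescopes, and the total is at most $B/M\le\delta$.

Thus $\mathrm{OPT}_t\le\max(\delta L,\mathrm{OPT}_{t-1})+2\delta$, which gives $\mathrm{OPT}_{t^*}\le5\delta L$. The two cases differ by a factor of at least $g/40$. For fixed $g$ the instance has polynomial size.

Finally we supply demands. Let $n$ be the number of items in $I_{t^*}$. Every copy of an item created at step $t$ gets demand $n^{t^*-t}$, and its entry arc and last arc get that capacity. All other arcs get the total demand as their capacity. The other items through the last arc of an item come from later steps, so they fit there together. Hence the feasible sets are exactly those described above. □

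## 3 The Structure of Totally Unimodular $0,1$ Matrices

From now on $A$ is a totally unimodular $0,1$ matrix. Standard facts about such matrices can be found in [16, 20].

### 3.1 Two Forbidden Submatrices

A *triangle* is a $3\times3$ matrix with two ones in every row and column. A *fan* is the $3\times3$ identity matrix bordered by a row and a column of ones. Both have determinant $\pm2$, so $A$ contains neither.

**Lemma 3.** *(i) If every two items of a nonempty set share a row, then some row contains the whole set.*

*(ii) There do not exist items $i_1,i_2,i_3$ in a common row, and rows $r_1,r_2,r_3$ with a common item, such that $i_a\in r_b$ if and only if $a=b$.*

*(iii) Let $\mathcal R$ be a family of rows with a common item, and let $\rho$ be any row. Then $\rho\cap\bigcup\mathcal R$ is covered by at most two members of $\mathcal R$.*

*Proof.* A minimal counterexample to (i) has at least three items. Omitting each of three items in turn gives three rows that form a triangle. The configuration in (ii) is a fan. For (iii), take a minimal covering subfamily. Each member has a private item in $\rho$, so there are at most two members by (ii). □

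### 3.2 The Decomposition Tree

Work over $GF(2)$. Associate with each row $r$ the unit vector $\mathbf e_r$, and with each item $j$ its column $\mathbf a_j$. These vectors represent a regular matroid. We use Seymour's theorem [17] in tree form; see [7, 20] for this form and for its polynomial-time construction.

**Theorem 3 (Seymour).** *In polynomial time one can find a tree $T$, and a set $P_v$ of nonzero vectors for each node $v$, such that:*

*(a) every $\mathbf e_r$ and every $\mathbf a_j$ lies in some $P_v$;*

*(b) every $P_v$ represents a graphic matroid, a cographic matroid, or the rank five matroid $R_{10}$;*

*(c) for every edge $f=uv$, the spans of the vectors on the two sides of $f$ meet in a space $U_f$ of dimension at most two, and $U_f\setminus\{0\}\subseteq P_u\cap P_v$.*

To translate from the usual statement, note that a 1-, 2- or 3-sum splits the vectors into two parts whose spans meet in a space $U$ of dimension at most two. Adding $U\setminus\{0\}$ to each part gives two smaller regular matroids, which we decompose recursively. Each of the two trees has a node holding all of $U\setminus\{0\}$. (If $\dim U=2$, take the median of nodes holding its three vectors and apply (c).) Joining these two nodes changes none of the earlier spaces $U_f$.

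Give each row and item a *home*, namely a node whose set contains its vector. Let $T_j$ be the least subtree containing the homes of $j$ and of all its rows. We say that $j$ is *present* at the nodes of $T_j$.

A node $v$ partitions the rows and items into *branches*. Each edge $f$ at $v$ gives the branch $Y$ of all rows and items with homes beyond $f$, and we put $U_Y=U_f$. Each row or item with home $v$ is a branch $Y$ on its own, and $U_Y$ is the span of its vector. For a branch $Y$ we use the following terms.

- A *visitor* is an item outside $Y$ that lies in a row of $Y$. Its *pattern* is its column with the entries outside $Y$ set to zero.
- A *resident* is an item of $Y$ that lies in a row outside $Y$. Its *pattern* is its column with the entries inside $Y$ set to zero.
- The *trace* of a row of $Y$ is the set of visitors it contains.

The items present at $v$ are exactly the residents of the branches at $v$. The items $j$ with $f\in T_j$ are exactly the visitors and residents of the branch beyond $f$.

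**Lemma 4.** *The visitors and residents of a branch have at most three patterns in all, and they are covered by two rows of $A$. If there are both visitors and residents, there is just one pattern of each kind. There are at most three nonempty traces, and if there are three, each is the symmetric difference of the other two.*

*Proof.* Every pattern is spanned by the vectors of $Y$ and also by the vectors outside $Y$. So it is a nonzero vector of $U_Y$. As $\dim U_Y\le2$, some two coordinates meet the support of every such vector. Visitor patterns and resident patterns have disjoint supports, so if both kinds occur, each spans one dimension.

Let $W_Y$ be the span of the visitor patterns. The trace of a row corresponds to the linear functional that its coordinate defines on $W_Y$. This gives the last statement. □

Call a $0,1$ matrix *basic* if it is a network matrix, is a transposed network matrix, or has at most five rows. Basic matrices stay basic when we take submatrices or repeat columns.

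**Lemma 5.** *Let $R$ contain at most two rows from each branch at $v$, the rows from one branch having distinct nonempty traces. Then the submatrix on the rows $R$ and the items present at $v$ is basic.*

*Proof.* Enlarge $R$ so that, for each $Y$, the rows of $R\cap Y$ give a basis of the functionals on $W_Y$. Let $A'$ be the resulting submatrix. Projection onto the coordinates $R$ is an isomorphism from $W=\bigoplus_YW_Y$ to $GF(2)^R$. The preimage of each unit vector lies in some $W_Y\subseteq U_Y$.

Let $j$ be a resident of $Y$, with pattern $o$. Then $o$ is a sum of visitor patterns of other branches, so $o\in W$. The preimage of column $j$ of $A'$ therefore lies in $o+W_Y\subseteq U_Y$, and it is nonzero.

So $[I\,|\,A']$ is represented by vectors of $P_v$, possibly repeated. Its matroid is graphic or cographic, or else $|R|\le5$. By Camion's theorem [16, 20], a totally unimodular signing of a $0,1$ matrix is unique up to negating rows and columns. In a network matrix, such negations only reverse arcs or paths. Hence in the first two cases $A'$ or its transpose is a network matrix. □

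## 4 The Natural Relaxation

### 4.1 A Lower Bound on the Integrality Gap

The example of [4] embeds in any staircase of order $\ell$. Give $j_a$ demand $2^a$ and profit one, and give $r_a$ capacity $2^a$. All other items get demand one and profit zero, and all other rows get the total demand as their capacity. No two of the $j_a$ fit together. Setting each of them to $\frac12$ is feasible in (1), so $\mathrm{gap}(A)\ge\ell(A)/2$.

### 4.2 From Fractional Solutions to Stable Sets

Fix a linear order $\prec$ on the items in which demands are non-decreasing. The largest item of a row is its *owner*. The *conflict graph* has an arc $i\to j$ whenever $i$ owns a row containing $j\ne i$. Cliques and colourings refer to the underlying undirected graph.

Owners play the part of the bronze edges in [18], where the gap for demand matching is likewise reduced to a stable set problem. We reach that problem by grouping and scaling [13].

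**Lemma 6.** *For every solution $x$ of (1) there is a set $S$ with $p(S)\ge\frac1{12}\,p\cdot x$ such that every stable set in the conflict graph of the submatrix on $S$ is feasible.*

*Proof.* Let $E_k=\{j:2^{k-1}<d_j\le2^k\}$. Keep either the odd or the even classes, whichever carry more fractional profit. By total unimodularity, each kept class contains a set that earns at least the profit of $x/6$ on $E_k$ and has at most $\lceil x(r\cap E_k)/6\rceil$ items in each row $r$. Let $S$ be the union of these sets.

Suppose the largest item $i$ of $S\cap r$ lies in $E_h$. Then $2^h<2b_r$, and

$$d\big((S\cap r)\setminus\{i\}\big)\le\sum_k\frac{2^k\,x(r\cap E_k)}6+\big(2^{h-2}+2^{h-4}+\cdots\big)\le\frac{b_r}3+\frac{2b_r}3 .$$

A stable set either omits $i$ or contains no other item of $r$. In both cases it satisfies $r$. □

**Lemma 7.** *A clique in the conflict graph of $A$ has at most $\binom{\ell(A)+2}2$ items.*

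*Proof.* By Lemma 3(i), the clique lies in a single row. Let $z$ be its smallest item. For every other member $i$, choose a row $r_i$ that is owned by $i$ and contains $z$. Among these other members, call $h\prec i$ *linked* if $h\in r_i$. Note that $i\notin r_h$.

Three pairwise unlinked items would contradict Lemma 3(ii). Pairwise linked items form a staircase with their rows. The Ramsey bound $R(3,\ell+1)\le\binom{\ell+2}2$ now gives the result. □

### 4.3 Colouring the Conflict Graph

It remains to bound the chromatic number $\chi$ by a polynomial in the clique number $\omega$. We often use the fact that the chromatic number of a union of graphs is at most the product of their chromatic numbers.

**Lemma 8.** *The conflict graph of a basic matrix has $\chi\le F(\omega)$, where $F(\omega)=(\omega^3+1)^2$.*

*Proof.* With five rows there are at most five owners, so six colours suffice. For the other cases, observe that a set of arcs of the conflict graph is $\omega$-colourable in each of three situations:

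- its in-neighbourhoods are cliques of the conflict graph;
- its out-neighbourhoods are cliques of the conflict graph;
- it is contained in a partial order whose chains are cliques of the conflict graph.

The first two follow by greedy colouring, because the conflict graph is acyclic. The third follows by colouring by height. Now root the directed tree arbitrarily.

*Transposed network matrices.* Use separate palettes for the items pointing up and those pointing down. If two items with the same direction share a row, one lies above the other. Let $Q_i$ be the path from $i$ up to the highest item above $i$ in a row owned by $i$, with $Q_i=\{i\}$ if there is none. Then $i$ is adjacent to every other item of $Q_i$. Arcs $i\to j$ are of three kinds.

(1) *$i$ is above $j$.* Of two such in-neighbours of $j$, the lower lies in a row owned by the higher.

(2) *$Q_j\subseteq Q_i$.* Chains of this containment order are cliques.

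(3) *$j\in Q_i$, and $Q_j$ rises above $Q_i$.* Of two such out-neighbours of $i$, the higher lies on the path $Q$ of the lower.

So $2\omega^3$ colours suffice.

*Network matrices.* An item first climbs through upward rows and then descends through downward rows. It is enough to colour the graph arising from the rows of one direction with $\omega^3+1$ colours. Within these rows each item is a vertical path, which we call its *leg*.

Items owning none of these rows get one colour. For any other item $i$, let $\beta_i$ be the highest such row that it owns. Let $Q_i$ be the part of its leg from the top down to $\beta_i$. Arcs $i\to j$ are again of three kinds.

(1) *The leg of $i$ contains the top row of the leg of $j$.* Two such in-neighbours of $j$ own rows on the leg of $j$. The owner of the lower row passes through the higher row.

In the remaining cases the leg of $j$ contains $Q_i$.

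(2) *$\beta_j$ is below $\beta_i$.* Then $Q_i\subseteq Q_j$, and chains of this containment order are cliques.

(3) *$\beta_j$ is above $\beta_i$.* Two such out-neighbours of $i$ both pass through $\beta_i$. The one whose row $\beta$ is higher passes through that of the other. □

To move from basic matrices to all of $A$ we use a theorem of Bonamy and Pilipczuk [2]. It makes polynomial a bound of Dvořák and Král' [8].

**Theorem 4 ([2]).** *For every integer $k$ and polynomial $F_1$ there is a polynomial $F_2$ with the following property. Let the vertices of a graph $G$ be mapped to the nodes of a rooted tree, and let $V_v$ be the set mapped into the subtree at $v$. Suppose that for every node $v$:*

*(a) the vertices of $V_v$ have at most $k$ different neighbourhoods outside $V_v$;*

*(b) in the graph on $V_v$ formed by those edges whose ends have least common ancestor $v$, every induced subgraph satisfies $\chi\le F_1(\omega)$.*

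*Then $\chi(G)\le F_2(\omega(G))$.*

**Theorem 5.** *There is a polynomial $F_2$ such that the conflict graph $G$ of any totally unimodular $0,1$ matrix, under any order of its items, satisfies $\chi(G)\le F_2(\omega(G))$.*

*Proof.* Root $T$ and map each item to its home. In any branch, call the largest visitor or resident with a given pattern a *leader*.

We first check (a). It is trivial at the root. Otherwise $V_v$ is the item set of a branch $Y$ at the parent of $v$. Consider an arc $i\to j$ with exactly one end in $Y$, arising from a row $r$.

- If $r\in Y$ and $i\notin Y$, then $i$ is a leading visitor.
- If $r\in Y$ and $i\in Y$, then $i$ is adjacent to all visitors with the pattern of $j$.
- If $r\notin Y$ and $i\in Y$, then $i$ is a leading resident.
- If $r\notin Y$ and $i\notin Y$, then $i$ is adjacent to all residents with the pattern of $j$.

Set aside the leading residents. The outside neighbourhood of any other item of $Y$ is determined by a set of leading visitors, a set of visitor patterns, and its own resident pattern, if it has one. So (a) holds with $k=8\cdot8\cdot4+3$.

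For (b), take any set $S$ of items. Let $G'$ consist of the arcs of $G[S]$ whose ends lie in different branches at $v$, and put $\omega=\omega(G')$. Every induced subgraph in (b) has this form. We classify the arcs $i\to j$ of $G'$ by the branch $Y$ containing a row that gives rise to them.

(1) *$Y$ is the branch of $j$.* Then $i$ is a leading visitor of $Y$. These arcs have in-degree at most three, so four colours suffice.

(2) *$Y$ is the branch of $i$.* Use one colour for items with no outgoing arc of this kind, and another for those with no incoming arc. Every remaining item is a resident of a branch that has visitors. By Lemma 4, the remaining items of one branch have the same neighbours along arcs of this kind.

Keep one of them from each branch, together with one row giving it an outgoing arc. This submatrix is basic by Lemma 5. Its conflict graph consists exactly of the arcs of this kind between the kept items. So $F(\omega)+2$ colours suffice.

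(3) *Both ends are visitors of $Y$.* Number the nonempty traces in each branch, and fix $s\in\{1,2,3\}$. All rows of $Y$ that have trace $s$ and are owned by a visitor have the same owner. From each branch choose one such row with owner in $S$, if one exists. The submatrix on these rows and the present items of $S$ is basic. Its conflict graph $G_s$ is a subgraph of $G$, and it contains all arcs of this kind that come from trace $s$.

By Lemma 4, the residents of one branch have at most three different columns in this submatrix, so at most three of them are owners. All but one member of a clique of $G_s$ are owners. Members from different branches are adjacent in $G'$. Hence $\omega(G_s)\le3\omega+1$.

Altogether $\chi(G')\le4\,(F(\omega)+2)\,F(3\omega+1)^3$, and Theorem 4 applies. □

**Theorem 6.** *There is an absolute constant $c$ such that every nonzero totally unimodular $0,1$ matrix $A$ satisfies*

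$$\ell(A)/2\le\mathrm{gap}(A)\le(\ell(A)+1)^c .$$

*In particular, a class of such matrices has bounded gap if and only if its staircases have bounded order.*

*Proof.* The lower bound was shown in Section 4.1. For the upper bound, apply Lemma 6 to an optimal $x$. By Lemma 7 and Theorem 5, the set $S$ splits into a number of stable sets that is polynomial in $\ell(A)$. Each is feasible, and together they earn at least $\frac1{12}\,p\cdot x$. □

## 5 An Algorithm Based on a Stronger Relaxation

Call a set $J$ of items *$k$-local* if, for each $j\in J$, the items of $J$ that share a row with $j$ are covered by $k$ rows. In demand matching the set of all items is 2-local. We show that a stronger relaxation can be rounded on any $k$-local set at a loss of $O(k)$. We then show that every totally unimodular $0,1$ matrix has an $O(1)$-local set carrying an $\Omega(1/\log n)$ share of the profit.

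### 5.1 The Relaxation

For $i\in r$, let $s_{ir}=b_r-d_i$. The row $r$ is *tight* for $i$ if $i\in r$ and $s_{ir}<d_i/2$. Let $N(i)$ be the union of the rows that are tight for $i$. Let $K(j,\sigma)$ be the set of items $i$ with $d_i\ge\sigma$ for which some row $r$ containing both $i$ and $j$ has $s_{ir}<\sigma$.

We add two kinds of variables to (1). For $h\prec i$, the variable $y_{ih}\ge0$ stands for the product $x_ix_h$. For $j\prec i$ with $j\in N(i)$, the variable $u_{ij}\in[0,x_i]$ stands for the event that $i$ is chosen and excludes $j$. For other pairs, $u_{ij}=0$. The new constraints are:

$$\sum_{h\in r,\ h\prec i}d_hy_{ih}\le s_{ir}x_i\qquad\text{if $r$ is tight for $i$},\tag{2}$$

$$u_{ij}+\sum_{h\in r,\ h\prec i,\ j\in N(h)}y_{ih}\ge x_i\qquad\text{if $r$ is tight for $i$, $j\in r$ and $j\prec i$},\tag{3}$$

$$\sum_{i\in\rho}u_{ij}\le2\qquad\text{for all rows $\rho$ and items $j$},\tag{4}$$

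$$\sum_{i\in\rho\cap K(j,\,2^ad_j)}x_i\le2\qquad\text{for all rows $\rho$, items $j$ and integers $a\ge0$}.\tag{5}$$

Constraint (5) is empty once $2^ad_j$ exceeds every demand, so the program has polynomial size. The idea behind (3) is that $i$ need not exclude $j$ when a smaller chosen item of $r$ already has $j$ in a tight row.

**Lemma 9.** *The incidence vector $x$ of any feasible set $S$ extends to a solution of (1)–(5).*

*Proof.* Put $y_{ih}=x_ix_h$. For $j\prec i$, put $u_{ij}=1$ if $i\in S$ and some row tight for $i$ contains $j$ but contains no $h\in S$ with $h\prec i$ and $j\in N(h)$. Otherwise put $u_{ij}=0$. Then (1), (2) and (3) hold.

Suppose that $i_1,i_2,i_3\in\rho$ violate (4), with witnessing rows $r_1,r_2,r_3$. These rows all contain $j$. The row $r_a$ contains no $i_b\succ i_a$, because $S$ is feasible and $r_a$ is tight for $i_a$. It contains no $i_b\prec i_a$, because $j\in N(i_b)$. This contradicts Lemma 3(ii).

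Suppose that three items of $S$ violate (5), and put $\sigma=2^ad_j$. Each has a row through $j$ in which it leaves room less than $\sigma$. That row contains neither of the other two, which again contradicts Lemma 3(ii). □

### 5.2 Rounding on a Local Set

We sample items independently and then delete some of them, as in [1].

**Lemma 10.** *Given a solution of (1)–(5) and a $k$-local set $J$, one can find in polynomial time a random feasible set that contains each $j\in J$ with probability at least $x_j/(800k)$.*

*Proof.* Restrict attention to the items of $J$ with $x_j>0$. Put $\kappa=2k$ and $\epsilon=1/(200\kappa)$. By locality and Lemma 3(iii), the union of any family of rows through an item $j$ is covered, within $J$, by $\kappa$ members of the family. By locality, (4) and (5), we also have $\sum_{i\in J}u_{ij}\le\kappa$ and $x(J\cap K(j,2^ad_j))\le\kappa$.

Let $r$ be tight for $i$. For any item $h$, Lemma 3(iii) covers $r\cap N(h)$ by two rows tight for $h$. So its fractional load is at most $3d_h$. Constraints (3) and (2) then give

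$$\sum_{j\in r,\ j\prec i}d_jx_j\Big(1-\frac{u_{ij}}{x_i}\Big)\le\sum_{h\in r,\ h\prec i}\frac{y_{ih}}{x_i}\cdot3d_h\le3s_{ir}.\tag{6}$$

Form a set $X$ by taking each $j\in J$ with probability $\epsilon x_j$. Declare each pair $(i,j)$ *hostile* with probability $u_{ij}/x_i$. All these choices are independent. Let $X_i$ be the set of $j\in X$ with $j\prec i$ for which $(i,j)$ is not hostile. Now delete simultaneously every $j\in X$ for which one of the following holds.

(a) The pair $(i,j)$ is hostile for some $i\in X$.

(b) Some row $r\ni j$ is not tight for $j$, and $d(\{h\in X\cap r:h\prec j\})>s_{jr}$.

(c) Some row $r\ni j$ is tight for an item $i\in X$ with $i\succ j$, and $d_j+d(\{h\in X_i\cap r:h\prec j\})>s_{ir}$.

The survivors are feasible. To see this, let $i$ be the largest survivor in a row $r$. If $r$ is not tight for $i$, then rule (b) for $i$ shows that $r$ is satisfied. If $r$ is tight for $i$, then the other survivors in $r$ lie in $X_i$ by rule (a). Rule (c) for the second largest survivor, if there is one, shows that $r$ is satisfied.

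Now fix $j$. None of the three events depends on whether $j\in X$. Event (a) has probability at most $\epsilon\kappa=1/200$. For the others we use Chebyshev's inequality in this form: a sum of independent variables in $[0,d_j]$ with mean $\mu\le\theta/2$ exceeds $\theta$ with probability at most $4\mu d_j/\theta^2$. Write $\sigma=2^ad_j$.

For (b), consider the rows through $j$ with $\sigma/2\le s_{jr}<\sigma$, where $a\ge0$. Each has capacity below $2\sigma$. So the sampled items preceding $j$ in their union have expected demand at most $2\epsilon\kappa\sigma=\sigma/100$. This demand exceeds $\sigma/2$ with probability at most $0.16\cdot2^{-a}$. Summing over $a$ bounds the probability of (b) by $0.32$.

For (c), give a pair $(i,r)$ the least index $a\ge0$ with $s_{ir}<\sigma$. Then $i\in K(j,\sigma)$. Indeed, $d_i\ge d_j=\sigma$ if $a=0$, and $d_i>2s_{ir}\ge\sigma$ otherwise. So the indices 0 and 1 each contribute at most $\epsilon\kappa$.

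Fix $i$ and $a\ge2$. By (6), the items of $X_i$ preceding $j$ in the union of the corresponding rows have expected demand at most $3\epsilon\kappa\sigma$. For (c) to occur, this demand must exceed $\sigma/2-d_j\ge\sigma/4$. That has probability at most $2^{-a}$, independently of whether $i\in X$. Summing over $i$ and $a$, event (c) has probability at most $(2+\frac12)\epsilon\kappa$.

The three bounds add up to less than $\frac12$. So $j$ survives with probability at least $\epsilon x_j/2$. □

### 5.3 Finding a Local Set

We use the following construction on several trees. Given $N\ge1$ marked nodes, the *skeleton* is the least subtree containing them. Its *key* nodes are the marked nodes and the nodes of degree at least three in the skeleton. They cut the skeleton into fewer than $2N$ paths, called *segments*. The end edges of segments are called *gates*, and there are fewer than $4N$ of them. If a subtree contains a marked node, and also an edge or inner node of some segment, then it contains a gate of that segment.

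**Lemma 11.** *Let the items of a basic matrix have non-negative weights. Suppose that every row weighs at most $\tau$, and that $q$ given rows cover all items. For any integer $K\ge2$, we can discard weight at most $8q\tau/K$ and split the remaining items into $2K+4$ sets, each of them $(2K+2)$-local.*

*Proof.* With at most five rows there is nothing to prove.

For a network matrix, mark the ends of the $q$ arcs. There are fewer than $8q$ gates, so the items containing more than $K$ gates weigh at most $8q\tau/K$. Discard them. Suppose a remaining item $j$ shares an arc with $j'$. If the arc lies in a segment, then both items contain a gate of that segment, and $j$ meets at most $K$ segments. Otherwise both contain the last arc on the route from the shared arc to the skeleton, and $j$ contains at most two such arcs. So $2K+2$ rows cover every such $j'$.

For a transposed network matrix, mark the ends of the $q$ paths. The skeleton is the whole tree. There are fewer than $4q$ segments, and each lies within one row. Discard the segments of weight less than $\tau/K$. Root the tree at a key node, and let the *depth* of a retained segment be the number of retained segments above it. Classify the retained segments by direction and by depth modulo $K+2$.

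Suppose a row meets two retained segments. If neither is above the other, their directions differ. If one is above the other, the row contains all segments between them, and at most $K$ of those are retained. Their depths then differ by between 1 and $K+1$. In both cases the segments lie in different classes, so every class is 1-local. □

**Lemma 12.** *For every node $v$ of $T$ one can find a basic matrix $B_v$, with columns indexed by the items present at $v$, such that:*

*(i) every row of $B_v$ is covered by two rows of $A$;*

*(ii) two present items that share a row of $A$ either share a row of $B_v$ or lie in the same branch;*

*(iii) the visitors and residents of any branch are covered by three rows of $B_v$.*

*Proof.* We choose rows from each branch $Y$ that has visitors. If $Y$ has no residents, choose one row for each maximal trace. There are at most two, since by Lemma 4 three maximal traces would give a triangle.

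If $Y$ has residents, it has just one nonempty trace. Choose one row with this trace, containing a resident $j_Y$ if possible. If $j_Y$ exists, give every resident of $Y$ the column of $j_Y$. The residents have a common pattern, so this changes no entry in the rows chosen from other branches.

Let $B_v$ be the resulting matrix on the chosen rows. It is basic by Lemma 5. A row chosen from $Y$ contains only visitors and residents of $Y$, so (i) follows from Lemma 4.

For (ii), let the shared row lie in $Y$. Two visitors also share a chosen row. If one item is a visitor and the other a resident, then $j_Y$ exists and both lie in the chosen row. Two residents lie in the same branch.

For (iii), the rows chosen from $Y$ cover its visitors. Each resident visits another branch, so one further row is enough for each resident pattern. By Lemma 4 this makes at most three rows in all. □

**Theorem 7.** *There is an absolute constant $k$ with the following property. Given a totally unimodular $0,1$ matrix with $n\ge2$ items and non-negative item weights of total $W$, one can find in polynomial time a random $k$-local set of expected weight $\Omega(W/\log n)$.*

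*Proof.* We may assume $W>0$. Delete the items of weight below $W/(2n)$. Then repeatedly select a row of greatest remaining weight and remove its items. The weights removed are non-increasing and lie in $[W/(2n),W]$. So the steps fall into at most $\log_2n+2$ phases, in each of which the removed weights lie in an interval $(t/2,t]$.

Keep only the items removed in the heaviest phase, and let $W_0=\Omega(W/\log n)$ be their weight. Every row now weighs at most $t$. The $q$ rows selected in this phase cover all items, and $qt\le2W_0$. We show that only a constant factor more is lost.

Take the tree $T$ for this submatrix, and mark the homes of the $q$ selected rows. Every $T_j$ contains a marked node. By Lemma 4, the items whose subtrees contain a given edge weigh at most $2t$. So the items whose subtrees contain more than 64 gates weigh at most $8qt/64\le W_0/4$. Discard them. Each remaining subtree contains at most 65 key nodes.

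Let $v$ be a key node. Every item present at $v$ is a visitor or resident of a branch containing a selected row. The number of such branches is the degree of $v$ in the skeleton plus the number of selected rows with home $v$. Over all key nodes this totals at most $5q$. By Lemma 12, the items of $B_v$ are therefore covered by $q_v$ of its rows, where $\sum_vq_v\le15q$. Also, every row of $B_v$ weighs at most $2t$.

Apply Lemma 11 to each $B_v$ with $K=1920$. The weight discarded is at most $240qt/K\le W_0/4$. At each key node choose one of the $2K+4$ sets, uniformly and independently. Let $J$ consist of the undiscarded items $j$ that lie in the chosen set at every key node of $T_j$. Its expected weight is at least $\frac12(2K+4)^{-65}W_0$.

Finally, let $j,j'\in J$ share a row. Then $T_j$ and $T_{j'}$ intersect. Both meet the skeleton, so they share one of its nodes.

Suppose it is an inner node of a segment. Then both subtrees contain a gate of that segment. For fixed $j$ this leaves at most 128 possible gates, so by Lemma 4 all such $j'$ are covered by 256 rows.

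Suppose instead that it is a key node $v$. By Lemma 12(ii), $j'$ is a resident of the branch of $j$, or it shares a row of $B_v$ with $j$. Two rows of $A$ cover the items of the first kind. Those of the second kind are covered by $2K+2$ rows of $B_v$, and hence by $4K+4$ rows of $A$. So $J$ is $k$-local for $k=256+65(4K+6)$.

The trees representing the basic matrices can be found in polynomial time [16], so the whole construction is polynomial. □

**Theorem 8.** *There is a polynomial-time randomised algorithm that, for any totally unimodular $0,1$ matrix with $n\ge2$ columns and any demands, capacities and profits, finds a feasible set of expected profit $\Omega(\mathrm{OPT}/\log n)$. For these matrices the relaxation (1)–(5) has integrality gap $O(\log n)$.*

*Proof.* Solve (1)–(5). By Lemma 9 its value is at least $\mathrm{OPT}$. Apply Theorem 7 with the weights $p_jx_j$, and then apply Lemma 10 to the resulting set. □

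Two quantitative questions remain open. We do not know whether $\mathrm{gap}(A)$ is linear in $\ell(A)$. Nor do we know where the best approximation factor for totally unimodular matrices lies between the bounds of Theorems 2 and 8.
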